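# Dimension-adaptive minimax rates for medial axis estimation under regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the inner medial axis $\mathcal M$ of a compact set $S\subset\mathbb R^d$ from $n$ independent observations whose density is bounded below on $S$. For $(K,r_0)$-regular sets, Aaron obtained the Hausdorff rate $(\ln n/n)^{2/(d+1)}$. Under the same hypotheses we construct an estimator with rate $(\ln n/n)^{2/(k+2)}$, where $k\le d-1$ is the topological dimension of $\mathcal M$. The axis may branch, have ends and change dimension. The estimator does not use $k$, and its error near each point is governed by the local dimension of the axis. The rate is minimax, logarithm included, for every $1\le k\le d-1$. For densities bounded below by a multiple of $d(\cdot,\partial S)^\alpha$, the minimax exponent is $2/(k+2+2\alpha)$. The main geometric step shows that a small topological dimension forces the maximal balls to touch $\partial S$ along round spherical caps of uniform size.

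**Keywords:** geometric inference, medial axis, minimax rate, adaptation, topological dimension.

## 1 Introduction

Let $S\subset\mathbb R^d$, $d\ge2$, be a nonempty compact set. We write $r$ for its signed distance function, equal to $d(\cdot,\partial S)$ on $S$ and to $-d(\cdot,S)$ outside. It is $1$-Lipschitz. Open and closed balls are denoted by $B$ and $\overline B$, the unit sphere by $\mathbb S$, and the Hausdorff distance by $d_h$.

**Definition 1.** For $x\in S$ let $\Gamma(x)=\{p\in\partial S:\|p-x\|=r(x)\}$. The inner medial axis $\mathcal M=\mathcal M(S)$ is the set of $x\in S$ for which $\Gamma(x)$ has at least two points.

We want to recover $\mathcal M$ from an iid sample $\mathcal X_n=\{X_1,\dots,X_n\}$ with support $S$. A small perturbation of $S$ can create long branches in the axis, so some pruning is needed.

Chazal and Lieutier [5] introduced the $\lambda$-medial axis for this purpose. Lieutier and Wintraecken [17] proved that a variant of it is $\frac12$-Hölder stable for $d_h$. Lipschitz stability is known under ambient $\mathcal C^{1,1}$ diffeomorphisms [7], but a sample does not provide such a perturbation.

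On the statistical side, Cuevas, Llop and Pateiro-López [6] estimated the $\lambda$-medial axis consistently. The closest work to ours is that of Aaron [1], who introduced the $(K,r_0)$-regular sets of Definition 2 below. Her main theorem recovers $\mathcal M$ up to $O(\varepsilon^2)$ from points that lie within $\varepsilon^2$ of $\partial S$ and are $\varepsilon$-dense in it. This gives the rate $(\ln n/n)^{2/(d+1)}$, which is, as far as we know, the best available for this class.

A faster rate is known in a special case. Genovese, Perone-Pacifico, Verdinelli and Wasserman [13] obtained $(\ln n/n)^{2/(k+2)}$ by maximum likelihood when $S$ is a tube of known constant radius around a closed manifold of known dimension $k$, with a specified noise law. Section 4 of [1] asks whether a method based on the medial axis can reach that rate when $k<d-1$.

We prove that this rate holds on the whole class of [1], with $k=\dim\mathcal M$ and with no manifold assumption. For a branching curve in $\mathbb R^3$ the exponent goes from $1/2$ to $2/3$. In $\mathbb R^{10}$ it goes from $2/11$ to $2/3$.

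The source of the gain is the following. Where the axis has dimension $k$, one expects a maximal ball to touch $\partial S$ along a set of dimension at least $d-1-k$. Inflating the ball by $\delta$ then uncovers an empty region of volume at least of order $\delta^{1+k/2}$, instead of $\delta^{(d+1)/2}$.

There are two obstacles. First, emptiness is informative only for regions from a simple family, whereas the contact set is a priori just a closed subset of a sphere. Theorem 2 shows that it contains round caps. Second, the gain in estimating $r$ occurs only near the axis. We therefore need a pruning that tolerates errors growing with the distance to the axis. For $g:\mathbb R^d\to[-\infty,\infty)$ and $0\le\kappa<1$, put
$$\mathcal R_\kappa(g)=\{x:\ g(x)>-\infty\text{ and }g(y)\le g(x)+\kappa\|y-x\|\text{ for all }y\}.\tag{1}$$
Our estimator has this form, and Theorem 1 gives the required stability.

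For positive $g$, rule (1) discards a ball $B(x,g(x))$ when it lies strictly inside another one after all radii are divided by $\kappa$. This idea is that of the scale axis [14] and of the scale filtered medial axis [18]. An estimated distance function was used to locate filaments in [12]. For definable sets, Białożyt [3] related the dimension of the axis to that of the sets $\Gamma(x)$ through tangent cones. Theorem 2 is a quantitative statement in that spirit, without definability.

Section 2 contains the hypotheses, the results, their applications and the proofs. Section 3 discusses computation and tuning, and Section 4 lists open questions.

## 2 Shape hypothesis and main results

### 2.1 Shape hypothesis

**Definition 2** ([1]). Let $r_0>0$ and $0\le K<1$. The set $S$ is $(K,r_0)$-regular if:

- **(H1)** for each $p\in\partial S$ there is a unit vector $u_p$ with $B(p-r_0u_p,r_0)\subset S$ and $B(p+r_0u_p,r_0)\subset S^c$;
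- **(H2)** $|r(x)-r(y)|\le K\|x-y\|$ for all $x,y\in\mathcal M$.

In [1] the axis is also assumed to be closed. This is automatic (Lemma 1), so the class is the same.

Under (H1), $S$ is the closure of its interior $\mathring S$. Also, an open ball contained in $S$ (resp. $S^c$) whose sphere passes through $p\in\partial S$ is centered on $p-\mathbb R_+u_p$ (resp. $p+\mathbb R_+u_p$), because it misses the ball on the other side.

The class contains much more than tubes around closed manifolds. A parallel body of a convex polytope of dimension $k<d$ has that polytope as its axis. For a branching example, let $M$ be a finite union of unit segments issued from $0$, and let $K$ be close to $1$. The union over $x\in M$ of the closed balls with center $x$ and squared radius $1-K+K(1-\|x\|)^2$ is regular and has axis $M$. These examples are not used in the proofs.

Throughout, $\dim$ is the topological dimension. We use the following facts from [15].

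- A compact set has dimension at most $k$ if and only if it has finite open covers of arbitrarily small mesh in which no point belongs to more than $k+1$ sets.
- Dimension is monotone, and a countable union of compact sets of dimension at most $k$ has dimension at most $k$.
- $\dim\mathbb R^j=j$, and a subset of $\mathbb R^d$ with empty interior has dimension at most $d-1$.
- The topological dimension is at most the Hausdorff dimension.

A point strictly between $x\in\mathcal M$ and $p\in\Gamma(x)$ has $p$ as its only projection. Hence $\mathcal M$ has empty interior, and the local dimension
$$k(x)=\min_{\rho>0}\ \dim\big(\mathcal M\cap B(x,\rho)\big),\qquad x\in\mathcal M,$$
lies in $\{0,\dots,d-1\}$.

**Definition 3.** Fix $K$, $r_0$, $\alpha\ge0$ and $f_0>0$. The class $\mathcal P_k$ consists of the probability distributions whose support $S$ is $(K,r_0)$-regular with $\dim\mathcal M(S)\le k$, and which have a density $f\ge f_0r^\alpha$ on $S$.

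The model of [1] is $\mathcal P_{d-1}$ with $\alpha=0$.

### 2.2 Main results

Fix $\kappa\in(K,1)$ and put
$$\eta=\frac{1-\kappa}2,\qquad\theta=\frac{\eta}{2d},\qquad L=\max\Big(\frac1{\kappa-K},\frac1\eta\Big).$$
Given a $1$-Lipschitz function $F$, we say that $m$ is *above* $x$ if $F(m)=F(x)+\|m-x\|$. This relation is transitive. Unless another function is specified, $F=r$.

The first result is deterministic and does not use (H1).

**Theorem 1.** *Suppose that $S$ is the closure of its interior and satisfies (H2). Let $g:\mathbb R^d\to[-\infty,\infty)$ be upper semicontinuous and let $\varepsilon:\overline{\mathcal M}\to[0,\infty)$ be bounded. Assume that:*

1. *$g\ge r$ on $\mathcal M$;*
2. *each $x\in\mathbb R^d$ has a point $m(x)\in\overline{\mathcal M}$ above it such that*
$$g(x)\le r(x)+\eta\|x-m(x)\|+\varepsilon(m(x)).$$

*Then for each $x\in\overline{\mathcal M}\cup\mathcal R_\kappa(g)$ there is $z\in\mathcal R_\kappa(g)$ with*
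$$\|x-z\|+\|z-m(z)\|\le L\,\varepsilon(m(z)).$$
*In particular $d_h(\mathcal R_\kappa(g),\mathcal M)\le L\sup\varepsilon$.*

The second result concerns the contact directions $U(x)=(\Gamma(x)-x)/r(x)\subset\mathbb S$, defined for $x\in\mathring S$.

**Definition 4.** Let $0\le j\le d-1$ and $0<a\le1$. A *$(j,a)$-cap* is a set $\Sigma\cap\overline B(u,a)$ with $u\in\Sigma$, where $\Sigma$ is a sphere of radius at least $a$ cut out of $\mathbb S$ by an affine subspace of dimension $j+1$.

**Theorem 2.** *Let $S$ be as in Theorem 1. For all $x\in\mathcal M$, $u\in U(x)$ and $0<a\le\sqrt{1-K^2}$, the set $U(x)\cap\overline B(u,(2d-1)a)$ contains a $(j,a)$-cap with $j\ge d-1-k(x)$.*

This tells us which empty regions to look for.

**Definition 5.** A *patch* is given by a point $c\in\mathbb R^d$, numbers $R,\delta>0$, a $(j,a)$-cap $C$ and a width $0<h\le a$. Its underlying set and its weight are
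$$T=\{c+sw:\ R+\delta\le s\le R+2\delta,\ w\in\mathbb S,\ d(w,C)\le h\},\qquad\mu(T)=\delta^{1+\alpha}R^{d-1}a^jh^{d-1-j}.$$
We write $\delta(T)$ for the parameter $\delta$.

Given a threshold $v>0$, define
$$\hat r(x)=\inf\Big\{\delta(T)+\max_{z\in T}\|z-x\|:\ T\text{ a patch},\ T\cap\mathcal X_n=\emptyset,\ \mu(T)\ge v\Big\}.$$
The infimum runs over all values of $j$. The function $\hat r$ is finite and $1$-Lipschitz, so $D=\{x:d(x,\mathcal X_n)\le\hat r(x)\}$ is closed. The estimator is
$$\hat{\mathcal M}=\{x\in D:\ \hat r(y)\le\hat r(x)+\kappa\|y-x\|\text{ for all }y\in D\}.\tag{2}$$

The following is our main result.

**Theorem 3.** *There is a constant $\Lambda_d$, depending only on $d$, with the following property. Let $\mathcal X_n$, $n\ge2$, be drawn from $P\in\mathcal P_{d-1}$. Suppose that*
$$\frac{\Lambda_d\ln n}{f_0\,n}\le v\le\Big(\frac{\theta r_0}4\Big)^{d+\alpha},\tag{3}$$
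*and for $0\le k\le d-1$ put*
$$\delta_k=r_0\Big(\frac{v}{\theta^{d-1}r_0^{d+\alpha}}\Big)^{\frac2{k+2+2\alpha}}.$$
*With probability at least $1-n^{-2}$, every $x\in\mathcal M\cup\hat{\mathcal M}$ satisfies*
$$\max\big(d(x,\mathcal M),d(x,\hat{\mathcal M})\big)\le3L\delta_k,\qquad\text{where }k=\dim\big(\mathcal M\cap B(x,4L\delta_{d-1})\big),$$
*this intersection being nonempty. In particular $d_h(\hat{\mathcal M},\mathcal M)\le3L\delta_{\dim\mathcal M}$.*

The bound involves neither the diameter of $S$ nor an upper bound on the density. The Borel–Cantelli lemma gives the asymptotic form.

**Corollary 1.** *Take $v=\Lambda\ln n/n$ with $\Lambda\ge\Lambda_d/f_0$. There is a constant $B=B(d,K,\kappa,r_0,\alpha,\Lambda)$ such that, for every $k\le d-1$ and every $P\in\mathcal P_k$, eventually almost surely,*
$$d_h(\hat{\mathcal M},\mathcal M)\le B\Big(\frac{\ln n}n\Big)^{\frac2{k+2+2\alpha}}.$$

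For $\alpha=0$ this improves the rate of [1] by a power of $n$ whenever $k<d-1$. For $k=d-1$ the two rates agree, and the next theorem shows that no improvement is possible there.

**Theorem 4.** *Let $1\le k\le d-1$, and let $f_0$ be small enough in terms of $d$, $r_0$ and $\alpha$. There is $c>0$ such that*
$$\lim_{n\to\infty}\ \inf_{\tilde{\mathcal M}}\ \sup_{P\in\mathcal P_k}P^{\otimes n}\Big(d_h(\tilde{\mathcal M},\mathcal M)\ge c\Big(\frac{\ln n}n\Big)^{\frac2{k+2+2\alpha}}\Big)=1,$$
*where the infimum is over all estimators.*

### 2.3 Applications

**Support estimation.** The adaptive rate passes to $S$ and $\partial S$. For $\alpha=0$ and $k<d-1$ it is faster than the rate $(\ln n/n)^{2/(d+1)}$ known for the $r$-convex hull [19] and for the estimator of [1, Corollary 2].

**Corollary 2.** *Let $\hat S=\bigcup_{z\in\hat{\mathcal M}}\overline B(z,\hat r(z))$ and $e=3L\delta_{\dim\mathcal M}$. Under the hypotheses of Theorem 3, if $e<r_0$, then with probability at least $1-n^{-2}$ we have $d_h(\hat S,S)\le e$ and $d_h(\partial\hat S,\partial S)\le e$.*

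**Points near the boundary.** Theorem 1 also applies to the input of [1, Theorem 1]. It gives the same order $\varepsilon^2$, in non-asymptotic form and with a constant free of the diameter of $S$.

**Corollary 3.** *Let $S$ be $(K,r_0)$-regular and $0<\varepsilon\le\eta r_0/2$. Let $\mathcal Y\subset S$ be finite, with $d(y,\partial S)\le\varepsilon^2$ for $y\in\mathcal Y$ and $d(p,\mathcal Y)\le\varepsilon$ for $p\in\partial S$. Let $S'$ be closed with $\mathcal M\subset S'\subset S$. If $g=d(\cdot,\mathcal Y)$ on $S'$ and $g=-\infty$ elsewhere, then*
$$d_h(\mathcal R_\kappa(g),\mathcal M)\le L\Big(1+\frac3{2r_0}\Big)\varepsilon^2.$$

### 2.4 Proofs

For a nonempty compact $W\subset\mathbb S$, put
$$\varphi_W(y)=-\max_{u\in W}\langle u,y\rangle,$$
and let $W(y)$ be the set of maximizers. Danskin's theorem [8] says that the one-sided directional derivative of the minimum of a compact family of $\mathcal C^1$ functions is the minimum of the derivatives of the active functions. Thus, for $x\in\mathring S$ and $m\in\mathbb R^d$, as $t\downarrow0$,
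$$\frac{r(x+ty)-r(x)}t\to\varphi_{U(x)}(y),\qquad\frac{\varphi_W(m+ty)-\varphi_W(m)}t\to\varphi_{W(m)}(y).\tag{4}$$
The convergence is locally uniform in $y$, since all these functions are $1$-Lipschitz.

Two consequences of (1) will be used repeatedly. A point of $\mathcal R_\kappa(F)$ has no point above it except itself. And, by the triangle inequality, a maximizer of $g-\kappa\|\cdot-x\|$ with finite value belongs to $\mathcal R_\kappa(g)$; this is the device of Ekeland's variational principle [10].

**Lemma 1.** *Suppose that $S$ is the closure of its interior.*

*(a) Every point of $\mathbb R^d$ has a point of $\overline{\mathcal M}$ above it.*

*(b) Under (H2), if $x,m\in\overline{\mathcal M}$ and $m$ is above $y$, then*
$$r(y)\le r(x)+K\|y-x\|-(1-K)\|y-m\|.\tag{5}$$
*Moreover $\mathcal R_K(r)=\overline{\mathcal M}$ and $\overline{\mathcal M}\cap\mathring S=\mathcal M$.*

*(c) Under (H1) and (H2), $r\ge r_0$ on $\mathcal M$, and $\mathcal M$ is closed.*

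*Proof.* If $x\in\mathring S$ and $U(x)=\{u\}$, then by (4) the derivative of $r$ at $x$ along $-u$ equals $1$. Hence
$$\mathcal R_\lambda(r)\cap\mathring S\subset\mathcal M\qquad\text{for all }\lambda<1.\tag{6}$$

(a) Let $x\in\mathring S$ and let $z_\lambda$ maximize $r-\lambda\|\cdot-x\|$. Then $r(z_\lambda)\ge r(x)+\lambda\|z_\lambda-x\|>0$, so $z_\lambda\in\mathcal M$ by (6). Any limit point of $z_\lambda$ as $\lambda\uparrow1$ is above $x$. The case $x\in\partial S$ follows by approximation from $\mathring S$ and compactness. If $x\notin S$, a projection of $x$ on $S$ is above $x$, and we use transitivity.

(b) By continuity (H2) holds on $\overline{\mathcal M}$. Therefore
$$r(y)+\|y-m\|=r(m)\le r(x)+K\|y-x\|+K\|y-m\|,$$
which is (5). With (a), this gives $\overline{\mathcal M}\subset\mathcal R_K(r)$. Conversely, a point of $\mathcal R_K(r)$ coincides with any point above it, so it lies in $\overline{\mathcal M}$ by (a). The last claim follows from (6).

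(c) Suppose $0<r(x)<r_0$ and $p\in\Gamma(x)$. Then $x=p-r(x)u_p$, so $\overline B(x,r(x))\setminus\{p\}\subset B(p-r_0u_p,r_0)\subset\mathring S$ and $x\notin\mathcal M$. Thus $r\ge r_0$ on $\overline{\mathcal M}$, and (b) shows that $\mathcal M$ is closed. □

#### Proof of Theorem 1

By upper semicontinuity, $g\ge r$ on $\overline{\mathcal M}$.

Let first $x\in\mathcal R_\kappa(g)$. Write $m=m(x)$ and $t=\|x-m\|$. Then
$$r(x)+t=r(m)\le g(m)\le g(x)+\kappa t\le r(x)+(\eta+\kappa)t+\varepsilon(m).$$
Since $1-\kappa-\eta=\eta$, we get
$$\eta\|x-m(x)\|\le\varepsilon(m(x)),\tag{7}$$
and $z=x$ works.

Let now $x\in\overline{\mathcal M}$. Combine (5), assumption 2 and the inequality $1-K-\eta\ge\kappa-K$. For every $z$,
$$g(z)-\kappa\|z-x\|\le r(x)+\varepsilon(m(z))-(\kappa-K)\big(\|z-x\|+\|z-m(z)\|\big).$$
The left side is upper semicontinuous and tends to $-\infty$ at infinity. So it has a maximizer $z$. This point belongs to $\mathcal R_\kappa(g)$ and satisfies
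$$g(z)-\kappa\|z-x\|\ge g(x)\ge r(x).\tag{8}$$
The last two displays give the result. □

#### Proof of Theorem 2

We take repeated tangent functions of $r$, so we first isolate the properties that survive this operation. Fix $k$. A pair $(F,x)$, with $F:\mathbb R^d\to\mathbb R$ a $1$-Lipschitz function, is *admissible* if:

- **(A1)** $x\in\mathcal R_K(F)$, and every point of $\mathbb R^d$ has a point of $\mathcal R_K(F)$ above it;
- **(A2)** $x$ has a neighborhood $V$ such that $\dim(\mathcal R_K(F)\cap V)\le k$ and every $y\in V$ is above some $y'\ne y$.

Here "above" refers to $F$. A nonempty compact set $W\subset\mathbb S$ is *admissible* if $(\varphi_W,0)$ is admissible with $V=\mathbb R^d$.

If $y$ is above $y'\ne y$ and $m$ is above $y$, then $\|m-y\|+\|y-y'\|=F(m)-F(y')\le\|m-y'\|$. Hence
$$m\in y+\mathbb R_+(y-y').\tag{9}$$
Of two such points $m$, one is above the other. Consequently each $y\in V$ has *exactly one* point of $\mathcal R_K(F)$ above it.

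Note also that, for $F=\varphi_W$, any $y$ is above $y+u$ for each $u\in W(y)$, because $\varphi_W(y+u)=\varphi_W(y)-1$.

**Lemma 2.** *Let $(F,x)$ be admissible. If $F_t(y)=(F(x+ty)-F(x))/t$ converges locally uniformly to $\varphi_W$ as $t\downarrow0$, then $W$ is admissible.*

*Proof.* We have $\mathcal R_K(F_t)=(\mathcal R_K(F)-x)/t$. This set contains $0$, and so $0\in\mathcal R_K(\varphi_W)$ in the limit.

For each $y$ choose $m_t(y)\in\mathcal R_K(F_t)$ above $y$ for $F_t$. Since $F_t(0)=0$,
$$\|m_t(y)-y\|=F_t(m_t(y))-F_t(y)\le K\|m_t(y)\|+\|y\|.$$
Thus $\|m_t(y)\|\le2\|y\|/(1-K)$. If $t_i\to0$ and $y_i\to y$, the sequence $m_{t_i}(y_i)$ is therefore bounded. By local uniform convergence, each of its limit points lies in $\mathcal R_K(\varphi_W)$ and is above $y$ for $\varphi_W$. This proves (A1).

It remains to bound the dimension. Let $Q\subset\mathcal R_K(\varphi_W)$ be compact. For $y\in Q$ the only possible limit point in the previous paragraph is $y$ itself. Hence
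$$\sigma_t=\sup_{y\in Q}\|m_t(y)-y\|\to0.$$
For small $t$, both $x+tQ$ and $x+t\,m_t(Q)$ lie in $V$. By the uniqueness noted after (9), the bounded map $m_t|_Q$ has a closed graph, so it is continuous. Its image is compact and has dimension at most $k$.

Take a finite open cover of this image with mesh at most $t$ and multiplicity at most $k+1$. The preimages form an open cover of $Q$ with mesh at most $t+2\sigma_t$ and multiplicity at most $k+1$. So $\dim Q\le k$. The closed set $\mathcal R_K(\varphi_W)$ is a countable union of such $Q$, and the lemma follows. □

**Lemma 3.** *Let $W$ be admissible, $A$ its affine hull and $\Sigma=A\cap\mathbb S$.*

*(a) The sphere $\Sigma$ has radius at least $\sqrt{1-K^2}$, and $\dim A\ge\max(1,d-k)$.*

*(b) If $w\in\Sigma\setminus W$ and $u'$ is a point of $W$ nearest to $w$, then $u'$ belongs to an admissible set $W'\subset W$ whose affine hull has dimension less than $\dim A$.*

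*Proof.* Write $A=o+E$, with $E$ a linear subspace and $o\in E^\perp$.

(a) Since $0\in\mathcal R_K(\varphi_W)$, we have $\|o\|^2=\varphi_W(-o)\le K\|o\|$. So $\|o\|\le K$, and $\Sigma$ has radius $\varrho=\sqrt{1-\|o\|^2}\ge\sqrt{1-K^2}$. In particular $o\notin W$, so $\dim A\ge1$.

For $y\in E^\perp$, the function $\langle\cdot,y\rangle$ is constant on $W$. Hence, for all $z$,
$$\varphi_W(y+z)=\varphi_W(y)+\varphi_W(z)\le\varphi_W(y)+K\|z\|.$$
Thus $E^\perp\subset\mathcal R_K(\varphi_W)$, which gives $d-\dim A\le k$.

(b) Put $y=w-o$. For $u\in\Sigma$ we have $\langle u,y\rangle=\varrho^2-\|u-w\|^2/2$. So $u'\in W(y)$, and $y$ is above $y+u'$.

Let $m\in\mathcal R_K(\varphi_W)$ be above $y$. By (9), $m=y-su'$ for some $s\ge0$. Then
$$\varphi_W(m)=\varphi_W(y)+s=-\langle u',m\rangle,$$
so $u'\in W':=W(m)$. The pair $(\varphi_W,m)$ is admissible, so $W'$ is admissible by (4) and Lemma 2.

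The projection of $m$ on $E$ is $(w-o)-s(u'-o)$. It is nonzero, because $s\ge0$ and $w-o$, $u'-o$ are distinct vectors of the same positive norm. Hence $\langle\cdot,m\rangle$ is not constant on $A$. As it is constant on $W'$, the affine hull of $W'$ is a proper subspace of $A$. □

We now prove the theorem. Take $k=k(x)$ and a ball $V\subset\mathring S$ centered at $x$ with $\dim(\mathcal M\cap V)=k$. Each point of $V$ is above its projections on $\partial S$. So $(r,x)$ is admissible by Lemma 1, and $U(x)$ is admissible by (4) and Lemma 2.

Start from $W_0=U(x)$ and $u_0=u$. Given an admissible $W_i$ and $u_i\in W_i$, let $A_i$ be the affine hull of $W_i$ and put
$$C_i=A_i\cap\mathbb S\cap\overline B(u_i,a).$$
By Lemma 3(a), $C_i$ is a $(j,a)$-cap with $j\ge d-1-k$. If $C_i\subset W_i$, stop. Otherwise pick $w\in C_i\setminus W_i$ and a point $u_{i+1}\in W_i$ nearest to $w$. Then $\|u_{i+1}-u_i\|\le2a$. Lemma 3(b) provides an admissible $W_{i+1}\subset W_i$ that contains $u_{i+1}$ and has $\dim A_{i+1}<\dim A_i$.

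Since $1\le\dim A_i\le d$, the procedure stops at some $i\le d-1$. Then $C_i\subset U(x)\cap\overline B(u,(2d-1)a)$. □

#### Proof of Theorem 3

By (3), the ratio in the definition of $\delta_k$ is at most $4^{-(d+\alpha)}$. The exponent is at least $1/(d+\alpha)$. Hence $\delta_0\le\dots\le\delta_{d-1}\le r_0/4$.

Let $g=\hat r$ on $D$ and $g=-\infty$ elsewhere. This function is upper semicontinuous and $\hat{\mathcal M}=\mathcal R_\kappa(g)$. We check the assumptions of Theorem 1 with $\varepsilon(m)=3\delta_{k(m)}$.

*Step 1: the random event.* Every patch satisfies
$$\operatorname{vol}(T)\ge c_d\,\delta R^{d-1}a^jh^{d-1-j}\tag{10}$$
for some $c_d>0$. Indeed, up to constants depending only on $d$, the cap $C$ has $j$-dimensional measure at least $a^j$, and its part in any ball of radius $h$ has measure at most $h^j$. So a maximal $h$-separated subset of $C$ has at least a constant times $(a/h)^j$ points. The open balls of radius $h/2$ around these points are disjoint, and each meets $\mathbb S$ in a set of area at least a constant times $h^{d-1}$. Polar coordinates give (10).

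The patches form a semialgebraic family that depends only on $d$, so they have finite Vapnik–Chervonenkis dimension [9, Chapter 5]. The $\varepsilon$-net theorem [4] then gives a constant $c_d'$ with the following property: for every $P$ and $n\ge2$, with probability at least $1-n^{-2}$, each patch with $P(T)\ge c_d'\ln n/n$ contains an observation.

Put $\Lambda_d=c_d'/c_d$. From now on we work on this event, intersected with the almost sure event $\mathcal X_n\subset S$.

*Step 2: $\hat r\ge r$ everywhere.* Let $T$ be a patch with $\mu(T)\ge v$ and $\delta(T)+\max_{z\in T}\|z-x\|\le r(x)$. Then $r\ge\delta(T)$ on $T$. By (10) and (3),
$$P(T)\ge f_0c_d\,\mu(T)\ge c_d'\ln n/n.$$
So $T$ contains an observation and does not enter the infimum defining $\hat r(x)$.

*Step 3: assumption 1.* Put $b=\theta r_0$. Consider a patch with center $c$, $j=d-1$, $a=h=1$ and $R=\delta=b/4$. It lies in $\overline B(c,3b/4)$ and has weight $(b/4)^{d+\alpha}\ge v$. Therefore
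$$B(c,b)\cap\mathcal X_n=\emptyset\quad\Longrightarrow\quad\hat r(c)\le b.\tag{11}$$
For $x\in\mathcal M$ we have $\hat r(x)\ge r(x)\ge r_0>b$. By (11), $d(x,\mathcal X_n)<b$. So $x\in D$ and $g(x)\ge r(x)$.

*Step 4: assumption 2 outside $S$.* Let $x\notin S$, and let $m\in\mathcal M$ be above $x$. Then $\|x-m\|=r(m)-r(x)\ge r_0$. There is nothing to prove unless $x\in D$.

There is a ball $B(c,b)\subset S^c$ with $\|c-x\|\le b$. If $d(x,S)\ge b$, take $c=x$. Otherwise $x=p+d(x,S)u_p$ for a projection $p$ of $x$ on $S$, and we take $c=p+bu_p$.

By (11), $\hat r(x)\le2b$. Since $x\in D$, also $-r(x)\le d(x,\mathcal X_n)\le2b$. Hence
$$g(x)-r(x)\le4\theta r_0\le\eta r_0\le\eta\|x-m\|.$$

*Step 5: assumption 2 in $S$.* Let $x\in S$, let $m\in\mathcal M$ be above $x$, and let $p\in\Gamma(x)$. Put $R=r(m)\ge r_0$ and $t=\|x-m\|$. Since
$$\|m-p\|\ge R=\|m-x\|+\|x-p\|,$$
the point $x$ lies on the segment $[m,p]$. Thus $x=m+tu$ with $u=(p-m)/R\in U(m)$, and $r(x)=R-t$.

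Let $k=k(m)$. As $\theta\le1-K\le\sqrt{1-K^2}$, Theorem 2 gives a $(j,\theta)$-cap
$$C\subset U(m)\cap\overline B(u,(2d-1)\theta),\qquad d-1-j\le k.$$
Let $T$ be the patch with center $m$, radius $R$, cap $C$, and
$$\delta=\delta_k,\qquad h=\theta\sqrt{r_0\delta}/R\le\theta.$$
We check that $T$ has enough weight, is empty, and is close enough to $x$.

Since $\sqrt{r_0\delta}\le r_0\le R$ and $k\le d-1$,
$$\mu(T)\ge\delta^{1+\alpha}(\theta R)^{d-1}\Big(\frac{\sqrt{r_0\delta}}R\Big)^k\ge\theta^{d-1}r_0^{d+\alpha}\Big(\frac\delta{r_0}\Big)^{1+\alpha+k/2}=v.$$

Let $z=m+sw\in T$, and choose $u'\in C$ with $\|w-u'\|\le h$. The outer ball of (H1) at $m+Ru'\in\partial S$ has center $O=m+(R+r_0)u'$. Using $R+\delta\le s\le R+r_0\le2R$, we get
$$\|z-O\|^2=(R+r_0-s)^2+s(R+r_0)\|w-u'\|^2\le(r_0-\delta)^2+4\theta^2r_0\delta<r_0^2.$$
So $T\subset S^c$, and $T$ contains no observation.

Finally $s\ge t$ and $\|w-u\|\le2d\theta=\eta$, so
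$$\|z-x\|=\|sw-tu\|\le s-t+t\|w-u\|\le r(x)+2\delta+\eta t.$$
It follows that $g(x)\le\hat r(x)\le r(x)+\eta\|x-m\|+3\delta_{k(m)}$.

*Step 6: conclusion.* Let $x\in\mathcal M\cup\hat{\mathcal M}$. Theorem 1 gives $z\in\hat{\mathcal M}$ and $m\in\mathcal M$ with
$$\|x-z\|+\|z-m\|\le3L\delta_{k(m)}.$$
Both $d(x,\hat{\mathcal M})$ and $d(x,\mathcal M)$ are at most this quantity. The point $m$ lies in the open ball $B(x,4L\delta_{d-1})$, so $k(m)\le\dim(\mathcal M\cap B(x,4L\delta_{d-1}))$. Since $\delta_k$ increases with $k$, the theorem follows. □

#### Proof of Theorem 4

We use tubes around manifolds with small bumps, as in [13]. Using many bumps to gain a logarithm follows Kim and Zhou [16]. By scaling, assume $r_0=1$.

*The supports.* Let $M_0$ be the sphere of radius $4$ centered at $0$ in $\mathbb R^{k+1}\times\{0\}$. For small $h>0$ choose $5h$-separated points $x_1,\dots,x_N\in M_0$, with $N\ge c_1h^{-k}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1)$ with $\chi(0)=1$. Put $\delta=\gamma h^2$, where $\gamma\le1/12$ is a small constant. For $\omega\in\{0,1\}^N$ define
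$$\Phi_\omega(y)=y+\delta\sum_i\omega_i\,\chi\Big(\frac{y-x_i}h\Big)\frac{x_i}4,\qquad M_\omega=\Phi_\omega(M_0),\qquad S_\omega=\{z:d(z,M_\omega)\le1\}.$$
Uniformly in $\omega$, we have $\|\Phi_\omega-\mathrm{id}\|\le\delta$, $\|D\Phi_\omega-I\|=O(\gamma h)$ and $\|D^2\Phi_\omega\|=O(\gamma)$.

We use [11, Theorem 4.19]: if a diffeomorphism of $\mathbb R^d$, its inverse and its differential have Lipschitz constants $l_1,l_2,l_3$, then it maps a set of reach $\tau$ to a set of reach at least $l_2^{-2}(l_1/\tau+l_3)^{-1}$. So $M_\omega$ has reach at least $3$ when $\gamma$ is small. Consequently, for $y\in M_\omega$, a unit normal $\nu$ at $y$ and $0\le s<3$, the point $y$ is the unique projection of $y+s\nu$ on $M_\omega$ [11, Theorem 4.8].

The boundary of $S_\omega$ thus consists of the points $y+\nu$. The balls $B(y,1)$ and $B(y+2\nu,1)$ give (H1), and $r=1-d(\cdot,M_\omega)$ on $S_\omega$. The point $y$ has at least the two projections $y\pm\nu$ on $\partial S_\omega$, while $y+s\nu$ has only one for $0<s\le1$. Hence $\mathcal M(S_\omega)=M_\omega$, and (H2) holds with constant $0$.

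For $\omega\ne\omega'$ we have
$$d_h(M_\omega,M_{\omega'})\ge\delta.\tag{12}$$
To see this, suppose $\omega_i=1$ and $\omega_i'=0$. The point $p=\Phi_\omega(x_i)$ is at distance $\delta$ from $M_0$. The map $\Phi_{\omega'}$ fixes $M_0\cap\overline B(x_i,4h)$, and it sends the rest of $M_0$ to points at distance at least $4h-2\delta\ge\delta$ from $p$.

*Localization.* Let $\psi=d(\cdot,M_0)$ and let $\pi$ be the projection on $M_0$. The cells
$$G_i=\{z:\ |\psi(z)-1|\le2\delta,\ \|\pi(z)-x_i\|\le2h\}$$
are disjoint and congruent, with volume $O(\delta h^k)$. We claim that $S_\omega\cap G_i$ depends only on $\omega_i$, and that $S_\omega\setminus\bigcup_iG_i$ does not depend on $\omega$.

Since $|d(\cdot,M_\omega)-\psi|\le\delta$, only points $z$ with $|\psi(z)-1|\le2\delta$ need attention. Let $z'$ be the component of such a point in $\mathbb R^{k+1}$, so that $\|z'\|\ge2$. For $y\in M_0$,
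$$\|z-y\|^2=\psi(z)^2+\frac{\|z'\|}4\|y-\pi(z)\|^2.$$
If $\|z-\Phi_\omega(y)\|\le1$, this gives
$$\|y-\pi(z)\|^2\le2\big((1+\delta)^2-(1-2\delta)^2\big)\le12\delta\le h^2.$$
So whether $z\in S_\omega$ depends only on the restriction of $\Phi_\omega$ to $M_0\cap\overline B(\pi(z),h)$. The claim follows.

*The distributions.* Put $q=f_0(3\delta)^\alpha\operatorname{vol}(G_1)$. For small $h$ we have $Nq\le1/2$. Let $P_\omega$ spread mass $q$ uniformly on each $S_\omega\cap G_i$, and mass $1-Nq$ uniformly on the rest of $S_\omega$. Each $S_\omega\cap G_i$ has positive volume, as it contains $G_i\cap\{\psi\le1-\delta\}$.

On $S_\omega\cap G_i$ we have $r\le3\delta$, and the density is at least $f_0(3\delta)^\alpha$. On the rest of $S_\omega$ we have $r\le1$, and the density is at least $1/(2\operatorname{vol}\{\psi\le1\})$, which exceeds $f_0$ when $f_0$ is small. Hence $P_\omega\in\mathcal P_k$.

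*Empty cells.* Let $\beta=k/(2(k+2+2\alpha))$. Choose $h$ by $h^{k+2+2\alpha}=c_2\ln n/n$, with $c_2$ so small that $q\le\beta\ln n/n$. Draw $\omega$ uniformly, then draw the sample from $P_\omega$. Let $Z$ be the number of cells containing no observation. For large $n$,
$$\mathbb EZ=N(1-q)^n\ge c_3\,(n/\ln n)^{2\beta}n^{-\beta}\to\infty.$$
Since $(1-2q)^n\le(1-q)^{2n}$, we have $\operatorname{Var}Z\le\mathbb EZ$. So $Z\to\infty$ in probability.

The likelihood does not depend on the coordinates $\omega_i$ of the empty cells. Each value of $\omega$ therefore has posterior probability at most $2^{-Z}$. By (12), an estimate is at distance less than $\delta/2$ from at most one $M_\omega$. For every estimator it follows that
$$\mathbb P\big(d_h(\tilde{\mathcal M},M_\omega)<\delta/2\big)\le\mathbb E\,2^{-Z}\to0.$$
As $\delta=\gamma(c_2\ln n/n)^{2/(k+2+2\alpha)}$, the theorem is proved. □

#### Proof of Corollary 2

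Work on the event used for Theorem 3, and put $\varepsilon=3\delta_{\dim\mathcal M}$, so that $e=L\varepsilon\ge2\varepsilon$. For $z\in\hat{\mathcal M}$, assumption 2 of Theorem 1 and (7) give $\hat r(z)\le r(z)+2\varepsilon$. Hence $\hat S\subset\{r\ge-e\}$.

Conversely, let $r(y)\ge e$ and let $x\in\mathcal M$ be above $y$. The proof of Theorem 1 gives $z\in\hat{\mathcal M}$ with $\|x-z\|\le e$ and, by (8), $\hat r(z)\ge r(x)$. Then
$$\|y-z\|\le r(x)-r(y)+e\le\hat r(z).$$
So $\{r\ge e\}\subset\hat S\subset\{r\ge-e\}$, and in particular $\partial\hat S\subset\{|r|\le e\}$.

By (H1), $r(p+su_p)=-s$ for $p\in\partial S$ and $|s|\le r_0$. Thus each point of $S$ is within $e$ of $\{r\ge e\}$, and each segment $[p-eu_p,p+eu_p]$ meets $\partial\hat S$. Both bounds follow. □

#### Proof of Corollary 3

Adding a constant to $g$ does not change $\mathcal R_\kappa(g)$. We apply Theorem 1 to $g+\varepsilon^2$, which is at least $r$ on $\mathcal M$.

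Let $x\in S'$, $p\in\Gamma(x)$, and $y\in\mathcal Y$ with $\|y-p\|\le\varepsilon$. Since $y$ is not in the outer ball at $p$, we have $\langle y-p,u_p\rangle\le\varepsilon^2/(2r_0)$. As $x=p-r(x)u_p$,
$$g(x)^2\le\|y-x\|^2\le r(x)^2+\big(1+r(x)/r_0\big)\varepsilon^2.$$
If $r(x)\ge r_0/2$, this gives $g(x)\le r(x)+3\varepsilon^2/(2r_0)$. Otherwise any $m\in\mathcal M$ above $x$ has $\|x-m\|\ge r_0/2$, and $g(x)\le r(x)+\varepsilon\le r(x)+\eta\|x-m\|$. So assumption 2 holds for $g+\varepsilon^2$ with the constant error $(1+3/(2r_0))\varepsilon^2$. □

## 3 Practical aspects

### 3.1 Computation of the estimator

Fix $d$ and a rational $\alpha$. A patch has a bounded number of real parameters, and its emptiness is a conjunction of $n$ semialgebraic conditions of bounded complexity. The set (2) is therefore defined by a first-order formula with a bounded number of variables and $O(n)$ polynomials of bounded degree. Cylindrical algebraic decomposition [2] produces an exact description of it in $n^{O(1)}$ arithmetic operations. The exponent grows quickly with $d$, and we do not propose this as a practical algorithm.

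### 3.2 Choice of the parameters

The estimator uses $\alpha$, a number $\kappa\in(K,1)$, and a lower bound on $f_0$. It uses neither $r_0$ nor any dimension of the axis. In the model of [1] one simply takes $\alpha=0$.

If $K$ and $f_0$ are unknown, take $\kappa_n=1-1/\ln n$ and $v_n=(\ln n)^2/n$. For large $n$ we have $\kappa_n>K$ and (3) holds. The explicit bound of Theorem 3 then gives the rate $n^{-2/(k+2+2\alpha)}$ up to a power of $\ln n$.

## 4 Future work

Theorem 4 does not cover $k=0$, and we do not claim that the logarithm is needed in that case. Adaptation to an unknown $\alpha$ is not treated here. Hypothesis (H2), which we share with [1], excludes shapes such as a non-circular ellipse, where the slope of $r$ along the axis tends to $1$ at the endpoints. For such shapes $\kappa$ has to tend to $1$, and we do not know the minimax rate. Finally, it would be useful to find a small family of patches, perhaps read from the Voronoi diagram of the sample, for which Theorem 3 still holds.
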